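# Condensation of two-layer ReLU neural networks throughout training: a proof for stochastic gradient flow and a counterexample for full-batch gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condensed regime of two-layer ReLU networks is named after an experimental observation: the neurons of a wide network gather at a few orientations. Without explicit regularization, this has been proved only at the initial stage of training or for special data. We study general data and the later stages, and find that the answer depends on how the data are presented. When the gradient flow follows one random sample at a time, condensation holds in the entire condensed regime, for arbitrary bounded labels and under a mild anti-concentration condition on the inputs. If both layers are initially small, then at every step up to any fixed multiple of the time $\log m$, the $m$ neurons lie polynomially close to a number of rays that is independent of $m$. In the rest of the regime, $O(\log^2 m)$ rays suffice. No convergence of training is assumed. For full-batch gradient flow, the corresponding statement is false. We give a dataset of four points on which the flow reaches zero loss while a positive fraction of the amplitude remains spread over a continuum of orientations.

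## 1 Introduction

Small initialization often makes a wide neural network (NN) behave like a narrow one. Consider the two-layer NN

$$f(x)=\frac1\alpha\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad a_k^0\sim N(0,\beta_1^2),\quad w_k^0\sim N(0,\beta_2^2I_d),$$

where $x\in\mathbb R^d$ and $\sigma$ is the ReLU. Luo, Xu, Ma and Zhang (2021) organized its training dynamics by the coordinates

$$\gamma=\lim_{m\to\infty}-\frac{\log(\beta_1\beta_2/\alpha)}{\log m},\qquad \gamma'=\lim_{m\to\infty}-\frac{\log(\beta_1/\beta_2)}{\log m}.$$

For $\gamma>1$ and $\gamma'<\gamma-1$, they proved that the relative change of the input weights diverges if the NN fits the data. Their experiments suggested much more: as $m\to\infty$, the orientations of the trained neurons concentrate at a few points. They called this region the *condensed regime* and left the mechanism of condensation open. We ask whether the condensed regime really condenses, for general data and beyond the initial stage.

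The first obstacle is that the trajectory is unknown. It may pass through several plateaus, and a neuron may grow, shrink and change sign. We avoid describing it. We show that growth of the weights contracts their orientations whatever the residual does, and we count how often a contracting group can be split. This proves condensation for stochastic training (Theorem 1 and Corollary 1).

The second obstacle is that, for the full-batch flow studied by Luo et al., there is no such theorem for all data. A condensed group can sit on an activation boundary and release its neurons one after another. We prove that this can happen and that its effect is permanent (Theorem 2).

| Training | Data | Region | Orientations needed |
|---|---|---|---|
| one sample at a time, $O(\log m)$ samples | any, under Assumption 1 | $\lvert\gamma'\rvert<\gamma-1$ | $O(1)$ |
| one sample at a time, $O(\log m)$ samples | any, under Assumption 1 | entire condensed regime | $O(\log^2m)$ |
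| full batch, at convergence | four explicit points | $\beta_1\le\beta_2$, $\gamma'<\gamma-1$ | a continuum |

## 2 Related works

Condensation at the initial stage was identified by Maennel et al. (2018). It was studied further by Chen et al. (2023) for smooth activations and by Boursier and Flammarion (2025) for ReLU. These general results treat the period in which the output of the NN is negligible. Xu et al. (2025) survey the subject.

Complete trajectories are known for structured data. Examples are orthogonally separable data (Phuong and Lampert, 2021), orthogonal inputs (Boursier et al., 2022; Town et al., 2026), correlated inputs labelled by one neuron (Chistikov et al., 2023), and stochastic gradient descent (SGD) with Gaussian inputs and a linear teacher (Tsikouras et al., 2026).

For general data, the closest results use weight decay. Shevchenko et al. (2022) and Liang et al. (2026) obtain a finite effective width for the low-temperature limit of the stationary measure of noisy mean-field training. Xu et al. (2026) prove angular contraction under hypotheses on the trajectory. Theorem 1 has no weight decay, no stationarity and no hypothesis on the trajectory. We know of no earlier counterexample to condensation on a fixed finite dataset.

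Several of our tools have precedents. Lemma 2 is a one-sided version of the conservation laws of Du et al. (2018). The selection of times after which contraction persists is a variant of the lemma of Pliss (1972). The principle that contraction under common randomness produces finitely many atoms goes back to Le Jan (1987) and Ruelle and Wilkinson (2001), who treat stationary compositions of diffeomorphisms. Our maps are discontinuous and depend on the state of the whole network, so we argue directly. Following the exact gradient flow of one sample at a time was proposed by Karampatziakis and Langford (2011), and as a model of SGD by Latz (2021).

## 3 Rescaling and the normalized model

Multiply all parameters by $\sqrt{m/\alpha}$ and write $\langle h\rangle=\frac1m\sum_k h_k$. The model becomes

$$f(x)=\langle a\,\sigma(w\cdot x)\rangle,\qquad a_k^0\sim N(0,\varepsilon_a^2),\quad w_k^0\sim N(0,\varepsilon_w^2I_d),$$

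$$\varepsilon_a^2=m^{1-\gamma-\gamma'+o(1)},\qquad \varepsilon_w^2=m^{1-\gamma+\gamma'+o(1)}.$$

Define

$$\nu=\min\Big\{\frac{\gamma-1-\gamma'}2,\ \gamma-1\Big\},\qquad \nu_0=\frac{\gamma-1-|\gamma'|}2 .$$

Then $\varepsilon_w\max(1,\varepsilon_a)=m^{-\nu+o(1)}$ and $\max(\varepsilon_a,\varepsilon_w)=m^{-\nu_0+o(1)}$. The condensed regime is exactly $\{\nu>0\}$. Both layers are small in the wedge $\{\nu_0>0\}$.

We write $\theta_k=(a_k,w_k)$, $n_k=|\theta_k^0|$, $\hat w=w/|w|$ and $h^\pm=\max(\pm h,0)$. Constant factors in the dynamics are absorbed into time.

### 3.1 Two training dynamics

The *full-batch gradient flow* of the squared loss on a finite dataset is

$$\dot a_k=\sum_i r_i\,\sigma(w_k\cdot x_i),\qquad \dot w_k=a_k\sum_i r_i\,\sigma'(w_k\cdot x_i)\,x_i,\qquad r_i=y_i-f(x_i).\tag{1}$$

The *stochastic gradient flow* with step $\eta$ follows the same flow for the single sample $(x_j,y_j)$ during the period $[j\eta,(j+1)\eta]$, for $j=0,1,\dots$:

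$$\dot a_k=r\,\sigma(w_k\cdot x_j),\qquad \dot w_k=r\,a_k\mathbf 1_{\{w_k\cdot x_j>0\}}x_j,\qquad r=y_j-f(x_j).\tag{2}$$

In accordance with $\sigma'(0)=0$, a neuron with $w_k\cdot x_j\le0$ at some moment rests until the period ends. This determines the solution. One Euler step per period would give SGD.

A superscript $j$ denotes the value at time $j\eta$. The *gate* of neuron $k$ on sample $j$ is $\mathbf 1_{\{w_k^j\cdot x_j>0\}}$.

### 3.2 An order parameter for condensation

An *$N$-star* is the union of the origin and at most $N$ rays from it. Define

$$\Delta_N(\theta)=\inf_{\Sigma\ \text{an }N\text{-star}}\big\langle |a|\operatorname{dist}(w,\Sigma)\big\rangle .$$

This weights angular errors by the amplitude $|a_k||w_k|$ used in the experiments of Luo et al. Moving each $w_k$ to a nearest point of an optimal star gives a ReLU network $\tilde f$ of width at most $N$ with

$$|f(x)-\tilde f(x)|\le\Delta_N(\theta)\,|x|\qquad\text{for all }x\in\mathbb R^d.\tag{3}$$

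Condensation at $N$ orientations means that $\Delta_N\to0$ as $m\to\infty$.

## 4 Condensation over the phase diagram

### 4.1 Intuitive analysis

This subsection is heuristic and is not used in the proofs.

Two neurons that are active on the same samples conserve $a_ka_l-w_k\cdot w_l$. After substantial growth we have $|a|\approx|w|$. For output weights of equal sign, the conserved quantity is then about $\frac12|w_k||w_l||\hat w_k-\hat w_l|^2$. Growth by a factor $\Lambda$ therefore shrinks the angle by the same factor.

Such a group is split only by a sample whose activation boundary passes through it. For a random sample, this has probability at most proportional to the angular width of the group. If the group grows exponentially, these probabilities are summable, and the group has boundedly many descendants.

In the full-batch flow the boundaries are fixed, and a very thin group may drift slowly across one of them. Its neurons then cross at different times. If crossing switches on a force of order one, different crossing times become different orientations.

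### 4.2 Theoretical results

The following statements are made precise in Section 5.

**Theorem 1\*** (informal statement of Theorem 1 and Corollary 1). *Under stochastic gradient flow with bounded, anti-concentrated inputs and arbitrary bounded labels, the following hold with high probability, simultaneously for all steps up to any fixed multiple of $\log m$.*

- *If $\nu_0>0$, then $\Delta_N$ is at most about $m^{-\nu_0}$, with $N$ independent of $m$.*
- *If $\nu>0$, then $\Delta_N$ is at most about $m^{-\nu}$, with $N=O(\log^2m)$.*

**Theorem 2\*** (informal statement of Theorem 2). *There is a dataset of four points such that, whenever $\beta_1\le\beta_2$ and $\gamma'<\gamma-1$, full-batch gradient flow converges with high probability to an interpolating NN with $\Delta_N\gtrsim1/N$ for every fixed $N$.*

## 5 Theoretical characterization of condensation

Let $\mathcal F_j$ be generated by the initialization and the samples of index less than $j$.

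**Assumption 1.** Almost surely $0<|x_j|\le R$ and $|y_j|\le1$, and the conditional law of $x_j$ satisfies

$$\mathbb P\big(|u\cdot x_j|\le\lambda|x_j|\ \big|\ \mathcal F_j\big)\le K\lambda\qquad\text{for all unit vectors }u\text{ and all }\lambda>0 .$$

**Remark 1.** No relation between inputs and labels is required. Necessarily $K\ge1$. The assumption covers independent inputs with a bounded density on a bounded set, with or without an appended bias coordinate. It also covers any finite dataset with bias, visited in any order, if the non-bias coordinates receive fresh uniform noise from a ball of radius $\varsigma\le1$. In that case $K\le C_dR^2/\varsigma$. Indeed, either the non-bias part of $u$ has norm at least $1/(4R)$, and the event lies in a slab of width $8R^2\lambda$, or $|u\cdot x_j|\ge1/2$.

Our first theorem holds for every width and every initialization.

**Theorem 1** (condensation). *Suppose that Assumption 1 holds and $\eta R\le1$, and consider (2) from a fixed initialization. Let $T\in\mathbb N$, $1\le\ell\le T$ and $\delta\in(0,1)$, and set*

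$$V=4R^2\eta\Big(\eta T+\tfrac12\langle n^2\rangle\Big),\qquad \Gamma=16e^6(1+V)^2\,\frac{KT}{\ell}\,e^{\ell}.$$

*(a) With probability at least $1-\delta$, for every integer $t\le T$ there is an $N$-star $\Sigma_t$ with*

$$\operatorname{dist}(w_k^t,\Sigma_t)\le\Gamma n_k\ \text{ for all }k,\qquad N\le\frac{C_d}\delta\Big(\frac{KT}\ell\Big)^{2d}\frac{TV}{\ell^2}.$$

*(b) For each $\zeta\in(0,\frac12]$, the same statement holds with*

$$\operatorname{dist}(w_k^t,\Sigma_t)\le\Gamma\big(|w_k^0|+\zeta|a_k^0|\big),\qquad N\le\frac{C_d}\delta\Big(\frac{KT}\ell\Big)^{2d}T\log\frac1\zeta .$$

*(c) For every sequence of samples and every integer $t$, there is a $2^{t+1}$-star $\Sigma_t$ with $\operatorname{dist}(w_k^t,\Sigma_t)\le2|w_k^0|$ for all $k$.*

**Corollary 1** (phase diagram). *Suppose that Assumption 1 holds. Fix $\tau\ge\xi>0$ and $\delta\in(0,1)$. Let $\eta_0\le\min(1,1/R)$ satisfy $K/\eta_0=m^{o(1)}$, as is the case when $K$ and $\eta_0$ are fixed. Run (2) from the Gaussian initialization with*

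$$\eta=\eta_0/\max(1,\varepsilon_a^2),\qquad T=\lceil\tau\eta_0^{-1}\log m\rceil .$$

*Each of the following holds with probability at least $1-\delta-o(1)$, where $C$ depends only on $d,R,\tau,\xi,\gamma'$.*

*(a) If $|\gamma'|<\gamma-1$, then*

$$\max_{t\le T}\Delta_N(\theta^t)\le m^{-\nu_0+\xi+o(1)}\quad\text{with}\quad N\le C\delta^{-1}(K/\eta_0)^{2d}.$$

*(b) If $\gamma>1$ and $\gamma'<\gamma-1$, then*

$$\max_{t\le T}\Delta_N(\theta^t)\le m^{-\nu+\xi+o(1)}\quad\text{with}\quad N\le C\delta^{-1}(K/\eta_0)^{2d+1}\log^2m .$$

**Remark 2.** In the wedge, $\log m$ is the time scale of training, because exponential growth from $m^{-\nu_0}$ to order one takes that long. Since $\tau$ is arbitrary, the result covers any fixed number of such stages. By (3), at every step the NN is polynomially close, on bounded sets of inputs, to a network of bounded width. When $\varepsilon_a\ge1$, the scaling of $\eta$ compensates for the size of the initial tangent kernel.

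**Remark 3.** The randomness of the samples is used only to bound the number of splittings. The contraction comes from the growth of the weights, so $\nu$ and $\nu_0$ do not depend on the noise. The step and the input noise may vanish like $m^{-o(1)}$, and then $m^{o(1)}$ rays suffice.

For the counterexample, take $d=3$, no bias, and a large constant $L$:

$$(x_i,y_i)_{i=1}^4=\big(Le_1,\tfrac1L\big),\quad\big(e_2,-\tfrac35\big),\quad\big(\tfrac12e_3,-\tfrac85\big),\quad(-e_2,0).\tag{4}$$

We interpret (1) in the sense of Filippov: on an activation boundary, the velocity lies between its one-sided values. The inputs $x_1$ and $x_3$ are orthogonal to all the others. For these two we add the usual convention that a pre-activation which reaches zero stays there (Town et al., 2026). Solutions exist, by restarting the differential inclusion at the finitely many times when this happens.

**Theorem 2** (failure of condensation). *For every sufficiently large $L$ there are $c_L,C_L>0$ with the following property. Suppose that $\varepsilon_a\le\varepsilon_w=\varepsilon$ and that $\varepsilon\to0$ as $m\to\infty$. With probability tending to one, every solution of (1) on the data (4) satisfies:*

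*(a) $\theta(t)$ converges to a point of zero loss, and $\sup_t\langle|\theta(t)|^2\rangle\le C_L$;*

*(b) for all $t\in[\log(1/\varepsilon)+C_L,\ \infty]$ and all $1\le N\le c_L\min(\varepsilon^{-1/2},m^{1/3})$,*

$$\Delta_N(\theta(t))\ge c_L/N .$$

We end the section with an outline of the proofs. For Theorem 1, we group the neurons that grow steadily after a given step. Each starting step produces boundedly many groups in expectation, so there are $O(T)$ groups in total. In the setting of Corollary 1(a), every large neuron belongs to a positive multiple of $T$ of these groups. Double counting leaves $O(1)$ orientations.

For Theorem 2, a positive group grows along $e_1$ and straddles the boundary $w\cdot e_2=0$. A negative group grows at the same rate and overshoots the label $y_2$. The zero label moves positive neurons slowly across the boundary, and the overshoot ejects each one as it arrives. A sign structure of the residuals prevents their return.

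## 6 Conclusions and discussion

Under stochastic gradient flow, condensation follows from the growth of the weights, whatever the labels are. Under full-batch gradient flow it can fail, even when training succeeds and the initialization is arbitrarily small. Divergence of the relative change of the weights therefore does not by itself imply condensation.

The results have three limits.

1. Theorem 1 concerns the flow (2). Euler steps break the conservation law, and our proof does not cover them.
2. The bound on $N$ grows with $K$, $1/\eta_0$ and the horizon, and is exponential in $d$. It does not explain the very small numbers seen in experiments.
3. The dataset (4) is not generic and has no bias coordinate. It rules out a theorem for all data. Whether full-batch gradient flow condenses for almost every dataset remains open.

## Appendix A. Technical lemmas

In this appendix and the next we work under the hypotheses of Theorem 1. Put $H(a,w)=|w|^2-a^2$ and

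$$h_j=2|x_j|\int_{j\eta}^{(j+1)\eta}|r|\,dt .$$

**Lemma 1** (a priori bounds). *Each $H(\theta_k)$ is constant in time, and $r$ keeps its sign within a period. Moreover $\langle|\theta(t)|^2\rangle\le\langle n^2\rangle+2t$, and*

$$\sum_{j<T}h_j^2\le V,\qquad \max_{j<T}h_j\le J:=6+2\log(1+V).$$

*Proof.* Drop the index $j$ and write $f=f(x)$. We have $a_k\dot a_k=w_k\cdot\dot w_k=ra_k\sigma(w_k\cdot x)$. Hence $H$ is conserved, and

$$\tfrac{d}{dt}\langle|\theta|^2\rangle=4rf=4r(y-r)\le2-2r^2 .$$

This gives the norm bound and $\int_0^{\eta T}r^2\le\eta T+\frac12\langle n^2\rangle$. The bound on $\sum h_j^2$ follows by Cauchy–Schwarz.

Within a period, $\dot r=-\dot f=-\chi r$, where

$$\chi=\big\langle\big((w\cdot x)^2+|x|^2a^2\big)\mathbf 1_{\{w\cdot x>0\}}\big\rangle\ge2|x||f| .$$

So $r$ keeps its sign. When $|f|\ge2$, the residual has the sign of $-f$ and $|r|\ge|f|/2$, so $\frac d{dt}|f|\le-|x|f^2$. If the period starts with output $f_0$, then after time $t$,

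$$|f|\le\max\Big\{2,\ \frac{|f_0|}{1+|x||f_0|t}\Big\}.$$

Therefore $h_j\le6\eta R+2\log(1+\eta|x||f_0|)$. The norm bound gives $\eta|x||f_0|\le V$. ∎

**Lemma 2** (neurons with equal gates). *If neurons $k$ and $l$ have the same gates on samples $s,\dots,t-1$, then for all $\mu,\lambda\ge0$,*

$$H(\mu\theta_k^t-\lambda\theta_l^t)\le H(\mu\theta_k^s-\lambda\theta_l^s).$$

*Proof.* The expression equals $\mu^2H(\theta_k)+\lambda^2H(\theta_l)+2\mu\lambda\Pi$, where $\Pi=a_ka_l-w_k\cdot w_l$. It suffices to show that $\Pi$ does not increase.

By (2), $\dot\Pi=0$ when both neurons move or both rest. Otherwise one of them, say $l$, was active at the start of the period and has since reached $w_l\cdot x=0$. At that moment $ra_l\le0$. This persists, because $a_l$ is frozen and $r$ keeps its sign. Then $\dot\Pi=ra_l\,(w_k\cdot x)\le0$. ∎

## Appendix B. Proof of Theorem 1

Write $z=w/a$ when $a\ne0$. We prove (a) and (b) together, taking $\zeta=\frac12$ in (a). Set

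$$g=\frac{\ell}{2T},\qquad \rho=\frac g{4K}\le\frac18,\qquad \omega=\max(|w|,\zeta|a|).$$

For integers $s\le t$, call neuron $k$ *admissible on $[s,t]$* if $a_k^s\ne0$, $H(\theta_k)\le\rho^2|w_k^s|^2$, and

$$a_k^ja_k^s>0,\qquad |w_k^j|\ge e^{g(j-s)}\omega_k^s\qquad\text{for all }s<j\le t .$$

Such a neuron has $|z_k^s|\le2$. Using dyadic shells, partition the ball $\{|z|\le2\}$ into $N_0\le C_d\rho^{-2d}\log(1/\zeta)$ cells so that

$$|z-z'|\le\rho^2\max(|z|,\zeta)\quad\text{for all }z,z'\text{ in the same cell.}$$

Divide the neurons admissible on $[s,t]$ into *$(s,t)$-classes* according to the sign of $a^s$, the cell of $z^s$, and the gates on samples $s,\dots,t-1$. These classes are $\mathcal F_t$-measurable. Every $(s,t+1)$-class is contained in an $(s,t)$-class.

**Proposition 1** (classes are thin). *If $k$ and $l$ lie in the same $(s,t)$-class and $t>s$, then*

$$|z_k^t-z_l^t|\le2\rho\max\Big\{\frac{\omega_k^s}{|a_k^t|},\frac{\omega_l^s}{|a_l^t|}\Big\},\qquad |\hat w_k^t-\hat w_l^t|\le4\rho e^{-g(t-s)}.$$

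*Proof.* Label the neurons so that $\lambda=(a_k^t/a_k^s)/(a_l^t/a_l^s)\le1$. Put $z=z_k^s$, $z'=z_l^s$ and $Z=\max(|z|,\zeta)$. The first coordinate of $\theta_k/|a_k^s|-\lambda\theta_l/|a_l^s|$ vanishes at step $t$, so Lemma 2 gives

$$(a_k^t/a_k^s)^2\,|z_k^t-z_l^t|^2\le|z-\lambda z'|^2-(1-\lambda)^2 .$$

We have $|z-\lambda z'|\le(1-\lambda)|z|+\rho^2Z$, and admissibility gives $|z|^2-1\le\rho^2|z|^2$. The right side is thus at most $(3\rho^2+\rho^4)Z^2\le4\rho^2Z^2$. Hence $|z_k^t-z_l^t|\le2\rho\,\omega_k^s/|a_k^t|$.

The output weights have equal signs, so

$$|\hat w_k^t-\hat w_l^t|\le\frac{2|z_k^t-z_l^t|}{|z_k^t|}\le\frac{4\rho\,\omega_k^s}{|w_k^t|}\le4\rho e^{-g(t-s)}.\qquad∎$$

**Proposition 2** (classes are few). *With probability at least $1-\delta$, for every $t\le T$ the number of $(s,t)$-classes, summed over $s<t$, is at most $4eN_0T/\delta$.*

*Proof.* Fix $s$. Say that an $(s,t)$-class *splits* if its members do not all have the same gate on sample $t$. Let $X_{s,t}$ be $2N_0$ plus the number of splits on samples $s,\dots,t-1$. It is nondecreasing in $t$ and bounds the number of $(s,t)$-classes. Also $X_{s,s+1}\le4N_0$.

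Let $t>s$, and let $k$ be the member of least index in a class. By Proposition 1, the class can split only if $|\hat w_k^t\cdot x_t|\le4\rho e^{-g(t-s)}|x_t|$. Assumption 1 gives

$$\mathbb E[X_{s,t+1}\mid\mathcal F_t]\le\big(1+ge^{-g(t-s)}\big)X_{s,t}.$$

Since $\sum_{i\ge1}ge^{-gi}\le1$, we get $\mathbb EX_{s,T}\le4eN_0$. Apply Markov's inequality to $\sum_{s<T}X_{s,T}$. ∎

Define thresholds $B_k$ and a number $P$ by

$$\text{(a)}\quad B_k=\frac{e^{J+\ell}}{\rho}\,n_k,\quad P=\frac{\ell^2}{4V};\qquad\quad\text{(b)}\quad B_k=\frac{2e^{J+\ell}}{\rho}\big(|w_k^0|+\zeta|a_k^0|\big),\quad P=1 .$$

Note that $\Gamma=2e^{J+\ell}/\rho$.

**Proposition 3** (large neurons lie in many classes). *If $t\le T$ and $|w_k^t|>B_k$, there are at least $P$ steps $s<t$ such that $k$ is admissible on $[s,t]$ and $\omega_k^s\le B_k$.*

*Proof.* Drop the index $k$. We have $n>0$, since a zero neuron never moves.

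*Case (a).* Let $t'$ be the last real time before $t\eta$ at which $|w|=n/\rho$. On $[t',t\eta]$ we have $|H|\le n^2\le\rho^2|w|^2$. Hence $a$ does not vanish there, $|a|\le2|w|$ and $\omega=|w|$. On this interval, $\log|w|$ varies by at most $h_j$ during period $j$.

For integers $j$ from $j_0=\lceil t'/\eta\rceil$ to $t$, put

$$\phi_j=\log(\rho|w^j|/n)-gj .$$

Then $\phi_{j_0}\le J$ and $\phi_t>J+\ell/2$. For each level $v\in[J,J+\ell/2]$, let $s=s(v)$ be the last index with $\phi_s\le v$. Then $s<t$, and $\phi_j>\phi_s$ for $s<j\le t$. So the neuron is admissible on $[s,t]$, and $|w^s|\le e^{v+gs}n/\rho\le B$.

The levels that give the same $s$ lie in $[\phi_s,\phi_{s+1})$, which has length at most $h_s$. If $\mathcal S$ is the set of steps obtained, Lemma 1 yields

$$\ell/2\le\sum_{s\in\mathcal S}h_s\le\sqrt{|\mathcal S|\,V}.$$

*Case (b).* If $|a^0|\le|w^0|$, then $n\le2|w^0|$, and the preceding argument, which holds for every $\zeta\le\frac12$, supplies a step.

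Otherwise $Q=-H>0$, so $a$ never vanishes. Put $\Omega=\max(|w|,2\zeta\sqrt Q)$. Since $|a|\le|w|+\sqrt Q$, we have $\omega\le\Omega$. Let $s$ minimize $e^{-gj}\Omega^j$ over $0\le j\le t$. Then $\Omega^s\le e^{\ell/2}\Omega^0\le B$, so $s<t$. For $s<j\le t$ we have $\Omega^j\ge e^{g(j-s)}\Omega^s>2\zeta\sqrt Q$, and therefore $|w^j|=\Omega^j$. The neuron is admissible on $[s,t]$. ∎

**Proof of Theorem 1.** Work on the event of Proposition 2 and fix $t$. To each neuron with $|w_k^t|>B_k$, assign the classes given by Proposition 3. Classes with different $s$ count as different.

Go through these neurons in increasing order of $B_k/|a_k^t|$. Select a neuron if none of its classes is assigned to a previously selected one. At most $4eN_0T/(\delta P)$ neurons are selected, which is the stated bound on $N$. Let $\Sigma_t$ be the star through their input weights.

An unselected neuron $k$ shares an assigned class with an earlier selected neuron $l$. By Proposition 1 and the ordering,

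$$\Big|w_k^t-\frac{a_k^t}{a_l^t}w_l^t\Big|=|a_k^t|\,|z_k^t-z_l^t|\le2\rho B_k ,$$

and $a_k^t/a_l^t>0$. All remaining neurons are within $B_k$ of the origin. This proves (a) and (b).

For (c), group the neurons with $a_k^t\neq0$ by the sign of $a_k^t$ and their $t$ gates. In each group choose $l$ minimizing $|w_l^0|/|a_l^t|$. Lemma 2, applied to $\theta_k/|a_k^t|-\theta_l/|a_l^t|$, gives $|z_k^t-z_l^t|\le2|w_k^0|/|a_k^t|$. So $w_k^t$ is within $2|w_k^0|$ of a positive multiple of $w_l^t$. If $a_k^t=0$, conservation of $H$ gives $|w_k^t|\le|w_k^0|$. ∎

**Proof of Corollary 1.** With probability $1-o(1)$, the initial second moments of both layers are at most twice their means. Condition on such an initialization and take $\ell=\xi\log m$. Then

$$V\le C\eta_0\log m,\qquad T/\ell\le C/\eta_0,\qquad TV/\ell^2\le C,\qquad \Gamma=m^{\xi+o(1)}.$$

By Lemma 1, $\langle(a^t)^2\rangle^{1/2}\le m^{o(1)}\max(1,\varepsilon_a)$. Apply Cauchy–Schwarz in the definition of $\Delta_N$. Part (a) follows from Theorem 1(a). Part (b) follows from Theorem 1(b) with $\zeta=\min(\frac12,\varepsilon_w/\varepsilon_a)$. ∎

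## Appendix C. Proof of Theorem 2

The constants $c,C>0$ are absolute. The constants $c_L,C_L$ and the terms $O(\cdot)$, $o(1)$ may depend on $L$. We first take $L$ large and then $m$ large. Differential relations hold almost everywhere in time.

Put $t_0=\log(1/\varepsilon)$ and $\|h\|=\langle h^2\rangle^{1/2}$. Write $w=(p,q,s)$, $f_i=f(x_i)$ and $F=(Lr_1,r_2,r_3/2)$. The flow is

$$\dot a=F_1p^++F_2q^++F_3s^++r_4q^-,$$

$$\dot p=aF_1\mathbf 1_{p>0},\qquad \dot q=a(r_2\mathbf 1_{q>0}-r_4\mathbf 1_{q<0}),\qquad \dot s=aF_3\mathbf 1_{s>0}.$$

It conserves $|w|^2-a^2$. Hence $\big||w|-|a|\big|\le n$, and $|\theta|\le n$ whenever $a=0$. The residuals satisfy

$$\dot r=-Mr,\qquad M_{ij}=\langle\sigma(w\cdot x_i)\sigma(w\cdot x_j)\rangle+\delta_{ij}D_i,\qquad D_i=|x_i|^2\langle a^2\mathbf 1_{w\cdot x_i>0}\rangle .\tag{5}$$

The matrix $M$ has nonnegative entries, $M_{24}=0$, and $M\succeq\operatorname{diag}(D_i)$. In particular, $|r|$ is nonincreasing. We also have

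$$\tfrac d{dt}\big(\|p^+\|^2,\|q^+\|^2,\|s^+\|^2,\|q^-\|^2\big)=2\,(r_1f_1,\ r_2f_2,\ r_3f_3,\ -r_4^2).\tag{6}$$

### C.1 The initialization

With probability tending to one, $\langle n^2\rangle\le5\varepsilon^2$, and each of the following sets, defined by initial values, has at least $cm$ members:

$$\begin{aligned}
\mathcal I&:\quad |a|\le\varepsilon,\quad p,s<0,\quad q\le-2\varepsilon;\\
\mathcal B&:\quad -\varepsilon\le a\le0,\quad -\varepsilon\le p<0,\quad \varepsilon\le q,s\le2\varepsilon;\\
\mathcal R&:\quad 0\le a\le\varepsilon\le p\le2\varepsilon,\quad q<0,\quad -\varepsilon\le s<0 .
\end{aligned}$$

On $\mathcal R$ put $b=(a^0+p^0)/2$ and $\xi=-q^0/b$. For an interval $I$, the probability of $\{k\in\mathcal R,\ \xi_k\in I\}$ is at most $C|I|$. If $I\subset(0,\Lambda]$, it is at least $c(\Lambda)|I|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one, all these probabilities differ from the empirical fractions by at most $m^{-1/3}$.

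We work on these events from now on. Then $|r|\le2$, and (6) gives

$$\|q^-\|^2\le5\varepsilon^2,\qquad \int_0^\infty r_4^2\le\tfrac52\varepsilon^2,\qquad |r_4|\le3\varepsilon\|a\|.\tag{7}$$

Neurons in $\mathcal I$ conserve $q^2-a^2\ge3\varepsilon^2$, so $M_{44}\ge c\varepsilon^2$ at all times. Since $p^+,s^+\le|a|+n$, it follows that

$$M_{14}+M_{34}=O(M_{44}).\tag{8}$$

### C.2 Growth until the overshoot

Let $\Phi(t)=\int_0^tF_1$.

**Proposition 4.** *The residual $r_2$ first vanishes at a time $t_*\in[t_0-2,t_0+C]$. On $[0,t_*]$,*

$$|\theta_k|\le2n_ke^t,\qquad \Phi\le t+o(1),\qquad \langle a^-q^-\rangle=O(\varepsilon^2e^{0.9t}).$$

*At time $t_*$,*

$$0<F_1\le1-c,\qquad \min\{M_{23},-r_3,-f_3\}\ge c,\qquad \|q^+\|^2\le\tfrac35+o(1),\qquad \varepsilon e^{\Phi}\ge c/L,$$

*and every neuron with $p>0$ and either $a\le0$ or $s>0$ has $|\theta|=O(n)$.*

*Proof.* Put $u=-F_2$ and $v=-F_3$, so that

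$$F_1=1-L^2\langle ap^+\rangle,\qquad u=\tfrac35+\langle aq^+\rangle,\qquad v=\tfrac45+\tfrac14\langle as^+\rangle .\tag{9}$$

Let $T_1$ be an absolute constant, fixed in Step 3. Consider the maximal initial interval in $[0,t_0+T_1]$ on which

$$0<F_1<1+\sqrt\varepsilon,\qquad 0<u<\min\{v,\tfrac35+\sqrt\varepsilon\},\qquad v<\tfrac45+\sqrt\varepsilon .\tag{10}$$

*Step 1: individual neurons.* We have $\frac d{dt}|\theta|^2=4a\dot a$. So $\log|\theta|$ grows at rate at most $F_1+|r_4|$ when $a>0$, and at most $\sqrt{u^2+v^2}+|r_4|$ when $a<0$. By (7), $\int|r_4|=o(1)$ on our interval. This gives $|\theta|\le2ne^t$.

Follow a neuron from the last zero of $a$, or from time $0$ if there is none. At that time $|\theta|\le n$. We obtain three facts.

1. If $a\ge0$, then $q^+,s^+\le n$. If $a\le0$, then $p^+\le n$. Indeed, these coordinates have not increased.
2. If $a<0$ and $q\le0$, then $|\theta|\le2ne^{0.9t}$. Indeed, $q^+$ has not decreased, so it has been zero, and the growth rate has been at most $v+|r_4|$.
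3. Suppose that $F_1,v\ge c_L$ on the interval. If $a\ge0$ and $s>0$, or if $a\le0$ and $p>0$, then $|\theta|=O(n)$. Indeed, the positive coordinate has decreased at rate at least $c_L|a|$. So $\int|a|=O(n)$, while $|\dot w|\le C|a|$.

Fact 1 and (9) give $F_1\le1+O(\varepsilon)$, $u\le\frac35+O(\varepsilon)$ and $v\le\frac45+O(\varepsilon)$. Fact 2 and (7) give the bound on $\langle a^-q^-\rangle$.

*Step 2: the residuals.* By Fact 1 and (7), the entries $M_{12},M_{13},M_{14},M_{34}$ are $O(\varepsilon^2e^t)$. Put $S=\langle q^+s^+\rangle=2M_{23}$. Up to errors $O(\varepsilon^2e^t)$, equation (5) reads

$$\dot F_1=-M_{11}F_1,\qquad \dot u=-M_{22}u-Sv,\qquad \dot v=-M_{33}v-\tfrac14Su .$$

Here $M_{11}=O(\varepsilon^2e^{2t})$ and $M_{33}+S\le C\varepsilon^2e^{2t}$. Since $u<v$, we get $F_1\ge c_L$ and $v\ge c(T_1)>0$. So Fact 3 applies.

By Facts 2 and 3, neurons with $s>0$ and $q\le0$ have $|\theta|=O(ne^{0.9t})$. Therefore

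$$M_{33}\le\tfrac14\langle(2a^2+n^2)\mathbf 1_{s>0}\rangle\le M_{22}+O(\varepsilon^2e^{1.8t}),$$

and

$$\frac d{dt}\frac uv=-(M_{22}-M_{33})\frac uv-S\Big(1-\frac{u^2}{4v^2}\Big)+O(\varepsilon^2e^t)\le-\frac34S+O(\varepsilon^2e^{1.8t}).$$

Integration gives

$$\frac uv\le\frac34+o(1)-\frac34\int_0^tS .\tag{11}$$

Thus (10) can fail only by $u$ reaching zero.

*Step 3: $u$ reaches zero.* By (9) and the growth bound, $u\ge\frac35\lambda$ and $v\ge\frac45\lambda$, where $\lambda=1-17\varepsilon^2e^{2t}$. Up to $t_1=t_0-2$ we have $\lambda\ge\frac12$.

On $\mathcal B$, the quantities $-a,q,s$ increase and $p$ is frozen. The combination $X=-a+(3q+4s)/5$ satisfies $\dot X\ge\lambda X$, so $X\ge c\varepsilon e^t$ up to $t_1$. Since $X\le2|a|+n$, we get $|a|\ge c$ on $[t_1-1,t_1]$. Hence $|a|,q,s\ge c$ on $\mathcal B$ from $t_1$ onwards.

Consequently $S\ge c$ after $t_1$ and, by Fact 1, $-f_3\ge c$. These constants do not depend on $T_1$. For $T_1$ large, (11) forces $u$ to vanish at some $t_*\le t_0+T_1$. At that time, Fact 1 gives $\|q^+\|^2\le-f_2+O(\varepsilon)=\frac35+O(\varepsilon)$.

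*Step 4: the positive group.* By (9), $F_1\ge1-10L^2\varepsilon^2e^{2t}$. Therefore

$$\Phi(t_*)\ge\Phi(t_1-\log L)\ge t_0-\log L-3 .$$

Take a neuron in $\mathcal R$ with $\xi=O(1)$. As long as $q\le0<p$,

$$\tfrac d{dt}(a\pm p)=\pm F_1(a\pm p)+r_4q^- .$$

By (7), $|r_4|=O(\varepsilon^2e^t)$. Hence $q^-\le n+\int|ar_4|=O(\varepsilon)$ and $\int|r_4|q^-=O(\varepsilon^2)$. It follows that $p+a=2be^\Phi(1+O(\varepsilon))$ and $-O(\varepsilon^2)\le p-a\le O(\varepsilon)$. In particular,

$$a=be^{\Phi}(1+O(\varepsilon))+O(\varepsilon),\qquad p=a+O(\varepsilon).\tag{12}$$

These estimates keep $p\ge c\varepsilon$ and $\dot a>0$. Since $r_2<0$, the coordinate $q$ cannot become positive before $t_*$. So (12) holds on $[0,t_*]$. The neurons with $\xi\le1$, together with Fact 1, give

$$1-F_1(t_*)\ge cL^2\varepsilon^2e^{2\Phi(t_*)}-o(1)\ge c .\qquad∎$$

### C.3 Convergence after the overshoot

In this subsection, integrals start at $t_*$.

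**Proposition 5.** *Theorem 2(a) holds. Moreover,*

$$\int^\infty F_1^+\le C,\qquad \int^\infty r_2^-\le\frac CL,\qquad \int^\infty(r_2^++F_1^-)\le1,$$

*and $r_2(t)\ge c_1(t-t_*)$ on $[t_*,t_*+c_1]$, for an absolute constant $c_1\in(0,1)$.*

*Proof.* Let $\tilde r=(r_1,r_2,r_3)$, and let $\tilde M$ be the corresponding block of $M$. By Proposition 4, there is an absolute $c_0>0$ with $|x_i||f_i|\ge c_0$ at $t_*$ for $i\le3$. Consider the maximal interval after $t_*$ on which

$$\min_{i\le3}|x_i||f_i|>c_0/2,\qquad \int|\tilde r|<10/c_0 .\tag{13}$$

*Step 1: decay.* On this interval, (6) gives $\langle|\theta|^2\rangle\le C$. Since $|a||w|\le a^2+n^2$, we have $D_i\ge|x_i||f_i|-O(\varepsilon^2)$. So $\tilde M\succeq(c_0/3)I$.

By (7), $M_{14}$ and $M_{34}$ are $O(\varepsilon)$. The last row of (5) then gives $\int M_{44}|r_4|=O(\varepsilon)$. Using (8), we obtain

$$\dot{\tilde r}=-\tilde M\tilde r+E,\qquad \int|E|=O(\varepsilon).\tag{14}$$

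Hence $\int|\tilde r|\le6/c_0+o(1)$.

*Step 2: small neurons stay small.* Put $w^+=(p^+,q^+,s^+)$. Since $p^-$ and $s^-$ are constant,

$$\tfrac d{dt}|w^+|\le|F||a|\le|F|\,(n+|w^+|+q^-).$$

Let $\tilde n=n+\int|F|q^-$, so that $\|\tilde n\|=O(\varepsilon)$. By Grönwall's inequality, if $|w^+|=O(n)$ at some time of the interval, then $|w^+|=O(\tilde n)$ afterwards.

This applies to every neuron that currently has $p>0$ and either $s>0$ or $a\le0$. Such a neuron either had the same property at $t_*$ or has since passed through $a=0$. Using also $q^+\le a+n$ when $a>0$, we get

$$M_{13}=O(\varepsilon^2),\qquad LM_{12}\le Y+O(\varepsilon),\quad\text{where }Y=Lf_1=1-F_1 .\tag{15}$$

*Step 3: signs.* Let $\beta=(r_1^+,-r_2^-,r_3^+)$. In $\beta\cdot\tilde M(\tilde r-\beta)$, the diagonal terms vanish, and the terms containing $M_{12}$ or $M_{23}$ are nonnegative. So (14) and (15) give

$$\tfrac d{dt}|\beta|\le-\tfrac{c_0}3|\beta|+|E|+O(\varepsilon^2)|\tilde r| .$$

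At $t_*$ we have $|\beta|=r_1\le1/L$. Therefore

$$\sup|\beta|\le r_1(t_*)+o(1),\qquad \int|\beta|\le C/L .$$

It follows that $Lf_1\ge Lf_1(t_*)-o(1)$ and $-f_2\ge\frac35-2/L$. Monotonicity of $|r|$ gives $-f_3\ge-f_3(t_*)-2/L$. For $L$ large, (13) therefore never fails.

We have obtained the first two integral bounds. Since $M_{44}\ge c\varepsilon^2$, we also have $\int^\infty|r|<\infty$. This proves Theorem 2(a).

*Step 4: the third integral.* By (6), $\frac d{dt}\|q^+\|^2=-\frac65r_2-2r_2^2$. Hence

$$\int^\infty r_2\le\tfrac56\|q^+(t_*)\|^2\le\tfrac12+o(1),\qquad\text{so}\qquad \int^\infty r_2^+\le\tfrac12+\frac CL .$$

Next, $M_{11}\ge2Y$. Where $Y>1$, equations (14) and (15) give

$$\tfrac d{dt}\log Y\le-2F_1^-+(1+o(1))\,r_2^++E',\qquad \int^\infty|E'|=o(1).$$

The function $(\log Y)^+$ is nonnegative and vanishes at $t_*$. Hence $2\int^\infty F_1^-\le\int^\infty r_2^++o(1)$. The third integral is thus at most $\frac34+C/L\le1$.

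*Step 5: the overshoot.* We have $\dot r_2=-M_{22}r_2-M_{23}r_3-M_{12}r_1$. Here $M_{22}\le C$, and $M_{12}r_1\le L^{-2}$ by (15). The term $-M_{23}r_3$ is at least $c$ at $t_*$, and its derivative is bounded by $C$. Since $r_2(t_*)=0$, the last assertion follows for $L$ large. ∎

### C.4 The continuum of orientations

**Proof of Theorem 2(b).**

*Step 1: neurons cross at different times.* Put

$$U(t)=\int_0^te^{\Phi}f_4 .$$

By (7), $\int_0^{t_*+1}e^\Phi|f_4|\le U_0$ for a constant $U_0$ depending only on $L$. Take a neuron in $\mathcal R$ with $\xi\le U_0+2$. Since $F_1=O(1)$, the derivation of (12) remains valid up to $t_*+1$, until $q$ first vanishes. During this time $\dot q=af_4$, so

$$q/b=U(t)-\xi+O(\varepsilon).\tag{16}$$

At $t_*$, the neurons with $\xi\in[U_0+1,U_0+2]$ have $a\ge c_L$ and $q\le-b/2$. Also $\langle a^-q^-\rangle=o(\varepsilon)$. Hence $f_4(t_*)\ge c_L\varepsilon$. By (5), $\dot f_4=O(\varepsilon)$. So there is $h\in(0,c_1/8]$, depending only on $L$, such that

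$$c_L\le\dot U\le C_L\quad\text{on }[t_*,t_*+4h].$$

Furthermore $\int_0^{t_*}e^\Phi\langle a^-q^-\rangle=o(1)$, so $U(t)\le U(t_*)+o(1)$ for $t\le t_*$. Define

$$\mathcal L=\{k\in\mathcal R:\ U(t_*+2h)\le\xi_k\le U(t_*+3h)\}.$$

This set has at least $c_Lm$ members. By (16), each of them first reaches $q=0$ at a time $\tau_k\in[t_*+h,t_*+4h]$, with

$$U(\tau_k)=\xi_k+O(\varepsilon).\tag{17}$$

At that time both one-sided velocities, $af_4$ and $ar_2$, are positive. The neuron therefore crosses into $q>0$.

*Step 2: they never return.* Let $k\in\mathcal L$ and $\varrho=\sqrt{p^2+q^2}$. By (12), $c_L\le\varrho(\tau_k)\le C_L$. While $p,q>0$, we have $a^2=\varrho^2+O(\varepsilon^2)$ and $|\dot\varrho|\le a(|F_1|+|r_2|)$. By Proposition 5, $a$ and $\varrho$ stay within an absolute factor of $\varrho(\tau_k)$.

The coordinate $q=\int_{\tau_k}^tar_2$ increases until $t_*+c_1$, when it is at least $c\varrho(\tau_k)$. Afterwards it loses at most $C\varrho(\tau_k)/L$. For $L$ large, it stays positive.

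The angle $\psi=\arctan(q/p)$ satisfies

$$\dot\psi=\frac{a(r_2p-F_1q)}{\varrho^2}\le(1+o(1))(r_2^++F_1^-).$$

So $\psi\le1+o(1)<\pi/2$, and $p$ stays positive too. After $\tau_k$, the neuron is active on exactly $x_1$ and $x_2$ forever.

*Step 3: crossing times become orientations.* Let $k,l\in\mathcal L$ with $\tau_k\le\tau_l$, and put $\Pi=a_ka_l-w_k\cdot w_l$. By (12), $\Pi(\tau_k)=O(\varepsilon)$. On $(\tau_k,\tau_l)$,

$$\dot\Pi=(r_2+r_4)(a_lq_k+a_kq_l^-)\ge c_L(t-\tau_k).$$

After $\tau_l$ the two neurons are active on the same samples, so $\Pi$ is constant. At all later times,

$$\tfrac12|w_k||w_l|\,|\hat w_k-\hat w_l|^2=\Pi+O(\varepsilon)\ge c_L(\tau_l-\tau_k)^2-O(\varepsilon).$$

Together with (17), this yields

$$|\xi_k-\xi_l|\le C_L\big(|\hat w_k(t)-\hat w_l(t)|+\sqrt\varepsilon\big)\qquad\text{for all }t\in[t_*+1,\infty].$$

By Section C.1, at most $C_L(\vartheta+\sqrt\varepsilon+m^{-1/3})\,m$ members of $\mathcal L$ lie within angle $\vartheta$ of any given ray. Take $\vartheta=c_L/N$ and $N\le c_L\min(\varepsilon^{-1/2},m^{1/3})$, with $c_L$ small. For every $N$-star, at least half of $\mathcal L$ is then at angle greater than $\vartheta$ from all its rays. Each of these neurons has $|a||w|\ge c_L$. Hence $\Delta_N\ge c_L/N$. ∎
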